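\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MH}{\mathcal H}
\newcommand{\MX}{\mathcal X}
\newcommand{\MT}{\mathcal T}
\newcommand{\ME}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\poly}{poly}

\title{The Sample Complexity of Weakly Stable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

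\begin{document}
\maketitle

\begin{abstract}
A learner is \emph{weakly stable} if, with probability bounded away from zero, its output list contains an accurate hypothesis that is close in the supremum norm to a function depending only on the data distribution. This guarantee is the first stage of Golowich's algorithm for private regression, where it is derived from online learnability. We ask what it costs without that assumption. Every PAC learnable class has a weakly stable learner, but the sample complexity undergoes a sharp transition. For $\{\pm1\}$-valued classes of VC dimension $d$, excess absolute loss $\alpha$ and tolerance $\eta$, it is $O(d)$ when $\alpha+\eta>1$, where shrinking the output toward zero suffices, and $2^{\Theta(d)}$ in the worst case when $\alpha+\eta<1$. A single class gives the lower bound for \emph{every} list size and \emph{every} positive success probability. For nonparametric classes, polynomial growth of the sequential fat-shattering dimension gives polynomial sample complexity, while polynomial growth of the fat-shattering dimension can leave it exponential. The lower bound uses a voting rule on finite graphs without short induced cycles.
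\end{abstract}

\section{Introduction}
When a model is retrained on fresh data, one would like its predictions to stay about the same on every input, including rare inputs and inputs chosen after seeing the model. The strongest form of this requirement, that the very same hypothesis be output with non-negligible probability, underlies the general algorithms for differentially private classification \cite{BLM20,GGKM21}. For binary classes it is achievable exactly when the class is online learnable (see \cite{CMY23}).

For regression, Golowich \cite{Gol21} proceeds through an intermediate guarantee, which he calls \emph{weak stability}. The learner outputs at most $M$ hypotheses with values in $[-1,1]$. With probability at least $\rho$, one of them must have excess error at most $\alpha$ and lie within $\eta$, in the supremum norm, of a target determined by the data distribution (Definition~\ref{def:ws}). He obtains this guarantee from irreducible subclasses, with $\alpha$, $M$ and $\rho$ all governed by the sequential fat-shattering dimension. A separate filtering step then makes the agreement exact.

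Some use of online learnability is unavoidable in this two-stage argument, since privacy implies it \cite{JKT20}. It is less clear that the first stage needs it. Thresholds, for example, are not online learnable, but a ramp in the empirical distribution function is a uniformly stable substitute for a threshold. We therefore ask: \emph{which classes have weakly stable learners, and does the ordinary statistical dimension control their sample complexity?} The definition is permissive, since $M$ may be huge and $\rho$ tiny, so one might expect few samples to suffice.

\subsection{Results}
We use the absolute loss, $\err_Q(g):=\E_{(x,y)\sim Q}|g(x)-y|$. Our main result says that, below a sample size exponential in the VC dimension, all the accuracy that a learner gains over the zero function can be turned into disagreement between two of its runs.

\begin{theorem}[Lower bound]\label{thm:main}
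For every $n$ there is a countable class $\MH_n\subset\{\pm1\}^{\MX}$ of VC dimension at most $(6+o(1))\log_2 n$ with the following property. For every randomized algorithm mapping $n$ examples to $[-1,1]^\MX$, and every $\delta>0$, there is a realizable distribution $Q$ such that the outputs $g,g'$ of two independent runs satisfy
\[
\Pr\big[\err_Q(g)+\err_Q(g')+\|g-g'\|_\infty\le 2-\delta\big]\le\delta .
\]
\end{theorem}

The class does not depend on $\delta$. The constant $2$ is optimal, as $g=g'=0$ shows. We complement the theorem with two upper bounds, which use known techniques. Here $\fat$ and $\sfat$ denote the fat-shattering dimension and its sequential version, and $c>0$ is an absolute constant.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\MH\subset[-1,1]^\MX$ and $\alpha,\eta,\beta\in(0,1)$. Each of the following sample sizes, if finite, suffices for $(\alpha,\eta)$-weakly stable learning with $M=1$ and $\rho=1-\beta$:
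\begin{enumerate}[label=(\alph*)]
\item $2^{d}\cdot\poly(d,1/\alpha,1/\eta,\log(1/\beta))$, where $d=\fat_{c\min\{\alpha,\eta\}}(\MH)$;
\item $\tilde O\big((\fat_{c\alpha/T}(\MH)+\log(2/\beta))\,T^2/\alpha^2\big)$, where $T=\tilde O\big((1+\sfat_{\eta/8}(\MH))/\eta^2\big)$.
\end{enumerate}
\end{theorem}

Agnostic PAC learnability is equivalent to finiteness of $\fat_\gamma$ at all scales \cite{ABCH97,BLW96}. By part (a), weak stability thus needs no assumption beyond learnability. Combining the two theorems gives its cost.

\begin{corollary}[Sharp transition]\label{cor:vc}
Fix $\alpha,\eta,\rho\in(0,1)$ and $M\ge1$. Over $\{\pm1\}$-valued classes of VC dimension at most $d$, the worst-case sample complexity of $(\alpha,\eta)$-weakly stable learning is $O(d)$ if $\alpha+\eta>1$. If $\alpha+\eta<1$, it lies between $2^{(1/6-o(1))d}$ and $2^{(1+o(1))d}$, and the lower bound does not depend on $\alpha,\eta,M$ or $\rho$.
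\end{corollary}

\begin{corollary}[Nonparametric classes]\label{cor:np}
Fix $p>0$, $\rho\in(0,1)$ and $M\geq 1$, and let $\alpha=\eta\downarrow0$. If $\sfat_\gamma(\MH)=O(\gamma^{-p})$, then $\poly(1/\eta)$ samples suffice for weak stability. If $\fat_\gamma(\MH)=O(\gamma^{-p})$, then $\exp(O(\eta^{-p}))$ samples suffice, and some such class requires $\exp(\Omega(\eta^{-p}))$, uniformly in $M$ and $\rho$.
\end{corollary}

So online learnability has a quantitative role in the first stage of \cite{Gol21}. It can be dropped, at an exponential cost in samples that no increase in the list size can offset.

\paragraph{Techniques: a voting rule on locally chordal graphs}
Given two samples from $Q$, we look for a point that appears to the first as an ordinary positive test point and to the second as an ordinary negative one. The main difficulty is to supply such points for all pairs of samples within a class of total functions of small VC dimension. Our domain is a graph, and the hard distributions are supported on cliques. A hypothesis spreads labels outward from one vertex. Copying labels from neighbors would let errors accumulate until large cliques are shattered. We introduce a voting rule that leaves a bounded number of errors in each clique, and show that it has logarithmic VC dimension on chordal graphs.

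The rule is local, so the bound persists in graphs with no short induced cycles. We build finite graphs of this kind from Otto's coset-acyclic groups \cite{Ott12,Ott20}. His construction can be made to leave chosen subgroups unchanged, and we place random signs of low discrepancy on those subgroups. This makes the lower bound insensitive to conditioning on rare events, and hence to $M$ and $\rho$.

\subsection{Related work}
\paragraph{Stability in the supremum norm}
The closest work is \cite[Lemma 4.1]{Gol21}. For $D=\sfat_\eta(\MH)\ge1$ it gives tolerance $O(\eta)$, excess error $O(\eta D)$, success probability $\Omega(1/D)$ and a list of size doubly exponential in $\tilde O(D)$. Arunachalam, Quek and Smolin \cite{AQS21} obtain a related guarantee, also from online learnability. We are not aware of earlier superpolynomial lower bounds for this notion.

\paragraph{Relaxations of replicability}
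Hopkins, Impagliazzo and Ye \cite{HIY25} study agreement of two runs at any fixed point, or on most of the distribution. They achieve both, using shared randomness, with sample size linear in the VC dimension; see also \cite{Zha26}. Eaton et al.~\cite{Eat26} bound mean-square disagreement. Theorem~\ref{thm:main} shows that agreement at all points at once is exponentially more expensive. Theorem~\ref{thm:upper}(a) combines averaging, as in \cite{HIY25}, with uniform convergence for the dual class, as in \cite{MY16}. In robust learning the resulting exponential factor can be removed \cite{Mon26}, whereas here it cannot. The regularizer in part (b) follows the martingale constructions of \cite{Pis75,SST11}.

\paragraph{Hard classes of small VC dimension}
Stemmer and Tsfadia \cite{ST26} construct classes of VC dimension two whose private sample complexity is superlinear in the Littlestone dimension. They too hide an ordered family of points in a large finite structure, in one case built from a group. By Theorem~\ref{thm:upper}(a), their classes are easy for weak stability. Finite complexes of high dimension without short induced cycles also appear in \cite{JS06}.

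\subsection{Overview of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:class} attaches a hypothesis class to a graph and bounds its VC dimension, and Section~\ref{sec:graph} supplies the graphs. Section~\ref{sec:together} combines them to prove the lower bound. Section~\ref{sec:conclusion} lists open questions. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{PAC learning and weak stability}
All domains and classes are countable, and $[N]:=\{1,\dots,N\}$. We write $\err_S$ for the empirical error on a sample $S$. A distribution is \emph{realizable} if some $h\in\MH$ has error zero on it.

\begin{definition}[Weak stability]\label{def:ws}
An algorithm that outputs a list of at most $M$ functions in $[-1,1]^\MX$ is an \emph{$(\alpha,\eta)$-weakly stable learner} for $\MH$, with success probability $\rho$, if the following holds. For every distribution $Q$ on $\MX\times[-1,1]$ there is a function $\sigma_Q$ such that, with probability at least $\rho$ over an i.i.d.\ sample and the algorithm's randomness, the list contains some $g$ with
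\[
\err_Q(g)\le\inf_{h\in\MH}\err_Q(h)+\alpha\qquad\text{and}\qquad\|g-\sigma_Q\|_\infty\le\eta .
\]
\end{definition}

\subsection{Fat-shattering dimensions}
Points $x_1,\dots,x_m$ are \emph{$\gamma$-shattered} if there are witnesses $w_1,\dots,w_m\in\mathbb R$ such that for each $\epsilon\in\{\pm1\}^m$, some $h\in\MH$ has $\epsilon_j(h(x_j)-w_j)\ge\gamma/2$ for all $j$. The largest such $m$ is $\fat_\gamma(\MH)$. For $\{\pm1\}$-valued classes and $\gamma\le2$, this is the VC dimension. Allowing $x_j$ and $w_j$ to depend on $\epsilon_1,\dots,\epsilon_{j-1}$ gives $\sfat_\gamma(\MH)$.

The upper bounds use two standard results. The first follows from the entropy bound of \cite{MV03} and the Rademacher bounds of \cite{BM02}, which are unchanged by taking convex hulls; compare \cite[Corollary A.2]{Gol21}.

\begin{proposition}\label{prop:uc}
There are constants $c_0,C_0>0$ such that the following holds for $\gamma,\beta\in(0,1)$. If $S$ consists of at least $C_0(\fat_{c_0\gamma}(\MH)\log(2/\gamma)+\log(2/\beta))/\gamma^2$ draws from $Q$, then with probability at least $1-\beta$, every $f$ in the convex hull of $\MH$ satisfies $|\err_Q(f)-\err_S(f)|\le\gamma$.
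\end{proposition}

\begin{proposition}[\cite{RST15}]\label{prop:seq}
Let $\mathfrak R_T$ be the supremum of $\E\sup_{h\in\MH}\sum_{j\le T}\epsilon_jh(x_j)$, where the $\epsilon_j$ are independent uniform signs and $x_j$ is any function of $\epsilon_1,\dots,\epsilon_{j-1}$. For $\gamma\in(0,1)$,
\[
\mathfrak R_T\le\gamma T+\sqrt{2T\sfat_\gamma(\MH)\log(2eT/\gamma)} .
\]
\end{proposition}

\subsection{Chordal graphs}
A \emph{hole} is an induced cycle of length at least four, and a graph is \emph{chordal} if it has no holes. By Gavril's theorem \cite{Gav74}, every finite chordal graph can be represented by nonempty subtrees $\MT_v$ of a tree $\MT$, so that distinct vertices are adjacent exactly when their subtrees meet. We say \emph{vertex} for the graph and \emph{node} for the tree. The \emph{bag} at a node $r$ is the clique $B_r:=\{v:r\in\MT_v\}$.

Fix a vertex $z$ and a root $o\in\MT_z$. The \emph{gate} of a vertex $x$ is the node of $\MT_x$ nearest to $o$, and $B(x)$ denotes the bag there. We use two facts.
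\begin{enumerate}[label=(G\arabic*)]
\item\label{g1} Every walk from $z$ to $x$, or to a neighbor of $x$, meets $B(x)$. Indeed, the union of its subtrees is connected, contains $o$ and meets $\MT_x$.
\item\label{g2} Every clique is contained in $B(x)$ for one of its members $x$. Indeed, its subtrees have a common node, all their gates lie on the path from $o$ to that node, and we may take the last gate.
\end{enumerate}

\section{Signed graphs and the voting rule}\label{sec:class}
From here on the sample size $n$ is fixed. All graphs have finite connected components.

\begin{definition}[Signed graph]\label{def:signed}
A \emph{signed graph} has a proper coloring $c$ by nonnegative integers and an \emph{opinion} $\ell(u,x)\in\{-1,0,1\}$ for each ordered pair of adjacent vertices. A vertex $x$ is \emph{pure} in a clique $K\ni x$ if the opinions $\ell(u,x)$, for $u\in K\setminus\{x\}$, are all $+1$ or all $-1$. We require that
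\begin{itemize}
\item every clique has at most one impure vertex;
\item if $x$ is impure in $K$, then $\ell(u,x)\ne0$ for at most $2n$ vertices $u\in K$.
\end{itemize}
\end{definition}

One should read $\ell(u,x)$ as the label of $x$ according to $u$. The impure vertices will be the points on which two samples disagree. We fix an ordering of the vertices for breaking ties. Induced subgraphs inherit all of this structure.

\begin{definition}[Voting rule]\label{def:rule}
Fix a vertex $z$, the \emph{source}. A vertex is \emph{reachable} if some path from $z$ to it has strictly increasing colors. We give each reachable vertex a \emph{time} $t$ and a \emph{sign} $s$. Set $t(z):=-1$ and $s(z):=1$. For reachable $x\ne z$:
\begin{itemize}
\item Its \emph{entry} $\ent(x)$ is its reachable neighbor of least color, and $t(x):=c(\ent(x))<c(x)$. A reachable vertex $y$ is \emph{older} than $x$ if $t(y)<t(x)$.
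\item Its \emph{default} $a(x)$ is $\ell(\ent(x),x)$ if this is nonzero, and $1$ otherwise.
\item A reachable neighbor $y$ \emph{objects} to $x$ if $\ell(y,x)=-a(x)$ and $\ell(x,y)=-s(y)$.
\item If at least two older neighbors object, then $x$ is \emph{overruled} and $s(x):=-a(x)$. Otherwise $s(x):=a(x)$.
\end{itemize}
The signs are well defined by induction on time. Let $h_z(x):=s(x)$ for reachable $x$, and $h_z(x):=-1$ otherwise. The \emph{class of the graph} consists of all the functions $h_z$.
\end{definition}

Informally, only vertices that $x$ regards as mislabeled get a vote. If $x$ is a reachable neighbor of $z$, then $\ent(x)=z$ and $z$ is the only older vertex, so $s(x)=a(x)$. Hence
\begin{equation}\label{eq:realize}
h_z(x)=\ell(z,x)\quad\text{if $x$ is adjacent to $z$, $c(x)>c(z)$ and $\ell(z,x)\ne0$.}
\end{equation}
Call a clique of reachable vertices \emph{bad} if $\ell(x,y)=-s(y)$ for all distinct members $x,y$. The next lemma is the reason for the rule.

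\begin{lemma}\label{lem:vote}
In a finite chordal signed graph, fix a source $z$ and a root $o\in\MT_z$.
\begin{enumerate}[label=(\alph*)]
\item For reachable $x\ne z$, the entry is the only reachable neighbor of color $t(x)$. It lies in $B(x)$, as do all older neighbors of $x$. Every reachable $y\in B(x)$ has $t(y)\le t(x)$.
\item Every bad clique has at most two vertices.
\item A reachable $x\neq z$ is overruled if and only if at least two vertices of $B(x)$ object to it.
\end{enumerate}
\end{lemma}

Part (c) removes all reference to time. Consequently a bag transmits only its first reachable vertex and a bounded number of errors. The second condition in Definition~\ref{def:signed} limits how precisely a test point can locate these, which gives a bound independent of the number of colors.

\begin{lemma}\label{lem:count}
The class of a finite chordal signed graph has at most $2^{22}m^8n^6$ distinct restrictions to any set of $m\ge1$ vertices.
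\end{lemma}

The restriction to older voters in Definition~\ref{def:rule} is what makes the rule local.

\begin{lemma}\label{lem:local}
Suppose a signed graph has colors in $\{0,\dots,N\}$, where $N\ge1$, and no hole of length at most $3(N+1)$. For all vertices $z,x$ there is a set $W\supset\{z,x\}$ of size at most $(N+1)^{N+1}$ such that $h_z(x)$ has the same value in every induced subgraph containing $W$.
\end{lemma}

\section{Signed graphs with indistinguishable cliques}\label{sec:graph}
A \emph{pattern} $\omega$ is a choice of opinions that makes the complete graph on $\{0,\dots,N\}$, with $c(j)=j$, a signed graph. Thus each \emph{column} $\omega(\cdot,i)$ is constantly $+1$ or constantly $-1$, except possibly one column with at most $2n$ nonzero entries. Two patterns \emph{agree on} a set $U$ of colors if they agree on all pairs within $U$. A clique $v=(v_0,\dots,v_N)$ \emph{has pattern} $\omega$ if $c(v_j)=j$ and $\ell(v_j,v_i)=\omega(j,i)$ for all distinct $i,j$. We write $v_U:=(v_j)_{j\in U}$.

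\begin{proposition}\label{prop:graph}
For all $N,k\geq3$ and $\varepsilon>0$, there is a finite signed graph with colors in $\{0,\dots,N\}$ and no hole of length at most $k$, together with a distribution $\mu_\omega$ on cliques of pattern $\omega$ for each $\omega$, such that the following holds. If $\omega,\omega'$ agree on $U_1$ and agree on $U_2$, then for all functions $f_1,f_2$ with values in $[-1,1]$,
\begin{equation}\label{eq:disc}
\Big|\E_{\mu_\omega}\big[f_1(v_{U_1})f_2(v_{U_2})\big]-\E_{\mu_{\omega'}}\big[f_1(v_{U_1})f_2(v_{U_2})\big]\Big|\le\varepsilon .
\end{equation}
\end{proposition}

The patterns need not agree on $U_1\cup U_2$. In our application, $f_1$ sees the whole distribution and indicates whether the learner succeeded. The function $f_2$ sees one sample and one test point, and returns the learner's prediction.

\section{Putting it all together: proof of Theorem~\ref{thm:main}}\label{sec:together}
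\paragraph{The class}
Let $m$ be the least positive integer with $2^m>2^{22}m^8n^6$, so that $m=(6+o(1))\log_2n$. For each even $N\ge4$, let $\Gamma_N$ be the graph of Proposition~\ref{prop:graph} with $\varepsilon=1/N$ and $k=k_N:=m2^m(N+1)^{N+1}$. Let $\MH_n$ be the class of the disjoint union of these graphs.

Suppose $2^m$ hypotheses shatter $m$ vertices. Collect these vertices, the $2^m$ sources, and the set given by Lemma~\ref{lem:local} for each pair of a source and a vertex lying in the same $\Gamma_N$. The resulting induced subgraph has at most $k_N$ vertices in each $\Gamma_N$, so it is chordal. Its class still shatters the $m$ vertices, contradicting Lemma~\ref{lem:count}. Hence $\MH_n$ has VC dimension less than $m$.

\paragraph{The distribution}
Fix an algorithm and $\delta>0$, and let $N$ be large and even. Draw $b\in\{\pm1\}^{\{0,\dots,N\}}$ uniformly, and draw $v\sim\mu_\omega$ in $\Gamma_N$, where column $j$ of $\omega$ is constantly $b_j$. Independently draw a uniform set $U\subset[N]$ of size $N/2$. Let $Q$ be uniform on $\{(v_j,b_j):j\in U\}$. By \eqref{eq:realize}, it is realized by $h_{v_0}$.

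Draw independent uniform tuples $J,J'\in U^n$, which we also regard as sets. Let $g,g'$ be the outputs on the corresponding samples, with independent random seeds. Let $\ME$ be the event that $J\cap J'=\emptyset$ and
\[
\err_Q(g)+\err_Q(g')+\|g-g'\|_\infty\le2-\delta .
\]
This event depends on $v$ and $b$ only through $v_U$ and $b_U$. Finally, draw $i$ uniformly from $[N]\setminus U$.

\paragraph{Step 1: accuracy extends outside $U$}
Put $\lambda_j:=1-b_jg(v_j)\in[0,2]$, and write $\lambda(I)$ for its average over $j\in I$. Then $\err_Q(g)=\lambda(U)$. Condition on $b$, $v$, $J$ and the first seed. This fixes $\lambda$, and $[N]\setminus U$ is then a uniform subset of $[N]\setminus J$ of size $N/2$. So $\lambda([N]\setminus U)$ has variance at most $2/N$, and its mean is within $2n/N$ of $\lambda([N])$. Since $\lambda(U)+\lambda([N]\setminus U)=2\lambda([N])$,
\[
\E\big|\lambda(U)-\lambda([N]\setminus U)\big|\le\kappa:=2\sqrt{2/N}+4n/N .
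\]
The same holds for $g'$. Averaging over $i$ gives
\begin{equation}\label{eq:step1}
\E\big[\one_\ME\, b_i(g(v_i)+g'(v_i))\big]\ge\E\big[\one_\ME\,(2-\err_Q(g)-\err_Q(g'))\big]-2\kappa .
\end{equation}

\paragraph{Step 2: one test point receives both labels}
Now fix $U$, disjoint $J,J'$, the index $i$, both seeds, and $b_j$ for all $j\ne i$. Then $\one_\ME$ and $\|g-g'\|_\infty$ are functions of $v_U$. Also $g(v_i)$ is a function of $v_{J\cup\{i\}}$, and $g'(v_i)$ is a function of $v_{J'\cup\{i\}}$.

For $\theta\in\{\pm1\}$, let $\omega_\theta$ be the pattern with $b_i=\theta$. Obtain $\omega_\theta^*$ from it by changing column $i$ to be $\theta$ on $J$, $-\theta$ on $J'$, and zero elsewhere. This is again a pattern. It agrees with $\omega_\theta$ on $U$ and on $J\cup\{i\}$. It agrees with $\omega_{-\theta}$ on $U$ and on $J'\cup\{i\}$. Writing $\E_\omega$ for expectation under $\mu_\omega$, three applications of \eqref{eq:disc} give
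\begin{align*}
\E_{\omega_\theta}[\one_\ME\,\theta g(v_i)]+\E_{\omega_{-\theta}}[\one_\ME\,(-\theta)g'(v_i)]
&\le\E_{\omega^*_\theta}\big[\one_\ME\,\theta(g(v_i)-g'(v_i))\big]+2\varepsilon\\
&\le\E_{\omega^*_\theta}\big[\one_\ME\,\|g-g'\|_\infty\big]+2\varepsilon\\
&\le\E_{\omega_\theta}\big[\one_\ME\,\|g-g'\|_\infty\big]+4\varepsilon .
\end{align*}
Average over $\theta$ and over everything that was fixed. The left side becomes the left side of \eqref{eq:step1}. Therefore
\[
\delta\Pr[\ME]\le\E\big[\one_\ME\,(2-\err_Q(g)-\err_Q(g')-\|g-g'\|_\infty)\big]\le2\kappa+4\varepsilon .
\]
Also $\Pr[J\cap J'\ne\emptyset]\le2n^2/N$. On average over $Q$, the event in the theorem thus has probability at most $(2\kappa+4\varepsilon)/\delta+2n^2/N$. This is below $\delta$ for large $N$, so some $Q$ has the required property.\qed

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Suppose $\alpha+\eta>1$. By Proposition~\ref{prop:uc}, $O(d)$ samples give, with probability at least $\rho$, some $h\in\MH$ with excess error at most $\alpha+\eta-1$. Then $\eta h$ has excess error at most $\alpha$ and is within $\eta$ of $\sigma_Q:=0$.

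Suppose $\alpha+\eta<1$. The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, assume that $\MH_n$ has a weakly stable learner using at most $n$ samples, and output a uniform member of its list. For every realizable $Q$, two runs then satisfy $\err_Q(g)+\err_Q(g')+\|g-g'\|_\infty\le2\alpha+2\eta$ with probability at least $(\rho/M)^2$. This contradicts Theorem~\ref{thm:main} for $\delta<\min\{(\rho/M)^2,\,2-2\alpha-2\eta\}$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
Weak stability is available for every learnable class. In the worst case, however, any improvement on shrinking the output costs exponentially many samples, whatever the list size and success probability. We have not determined the constant in the exponent, which lies between $1/6$ and $1$. Our graphs are also very large, and it would be interesting to find a familiar class with the same behavior.

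A second question concerns scales. Theorem~\ref{thm:upper}(b) uses the fat-shattering dimension at a scale that shrinks as the sequential dimension grows. We do not know whether the sample complexity is polynomial in $\sfat_\gamma(\MH)$ for a single scale $\gamma$ depending only on $\alpha$ and $\eta$.

\appendix

\section{Proofs for Section~\ref{sec:class}: the voting rule}
\subsection{Few errors in each clique}
\begin{proof}[Proof of Lemma~\ref{lem:vote}]
(a) Let $u$ be a reachable neighbor of $x$ of color $t(x)$. By \ref{g1}, an increasing path from $z$ to $u$ meets $B(x)$. It does so at a vertex of color at most $t(x)<c(x)$, which is therefore a reachable neighbor of $x$. By minimality of $t(x)$, that vertex is $u$. Colors in a bag are distinct, so $u$ is unique, and it is the reachable vertex of least color in $B(x)$.

Let $y$ be an older neighbor of $x$. If $y=z$, then $y\in B(x)$ by \ref{g1}. Otherwise apply \ref{g1} to an increasing path to $\ent(y)$ followed by $y$. The vertices before $y$ are reachable and have colors below $t(x)$, so none lies in $B(x)$. Hence $y\in B(x)$. Finally, a reachable $y\in B(x)$ is equal or adjacent to $\ent(x)$, so $t(y)\le t(x)$.

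For (b) and (c), note first that
\begin{equation}\label{eq:impure}
\text{if some $y\in B(x)$ objects to $x$, then every vertex of $B(x)\setminus\{x\}$ is pure in $B(x)$.}
\end{equation}
Indeed, $\ell(y,x)=-a(x)$ while $\ell(\ent(x),x)\in\{a(x),0\}$, so $x$ is the impure vertex. The same comparison shows that $y\ne\ent(x)$, and hence that $y\ne z$. We need two claims.

\smallskip\noindent\emph{Claim 1. Let $K\subset B(x)$ be a bad clique containing $x$. If $x$ is overruled by the older objectors $y_1,y_2$, then $y_1,y_2\notin K$, and $(K\setminus\{x\})\cup\{y_1,y_2\}$ is bad.}

The opinion that $y_1,y_2$ have of $x$ is $-a(x)=s(x)$, whereas members of $K\setminus\{x\}$ have opinion $-s(x)$. So $y_1,y_2\notin K$. Each vertex $v$ of the new set lies in $B(x)$, satisfies $\ell(x,v)=-s(v)$, and is pure in $B(x)$ by \eqref{eq:impure}. So the new set is bad.

\smallskip\noindent\emph{Claim 2. Suppose distinct $y,y'\in B(x)$ object to $x$, and they are not both older than $x$. Then there is a bad triple whose times sum to less than $t(x)+t(y)+t(y')$.}

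By \eqref{eq:impure}, the pair $\{y,y'\}$ is bad. By \ref{g2} we may assume that $y'\in B(y)$. Part (a) gives $t(y')\le t(y)\le t(x)$, so $t(y)=t(x)$. Now $\ent(x)$ is a reachable neighbor of $y$ of color $t(y)$, so $\ent(y)=\ent(x)$. As $y$ is pure in $B(x)$,
\[
\ell(\ent(y),y)=\ell(x,y)=-s(y).
\]
Thus $y$ is overruled. Claim 1, applied to $y$ and the pair $\{y,y'\}$, gives a bad triple $\{y',y_1,y_2\}$ with $t(y_1),t(y_2)<t(y)=t(x)$. This proves the claim.

\smallskip
(b) Suppose a bad triple exists, and choose one whose times have the least sum. By \eqref{eq:realize} it does not contain $z$. Using \ref{g2}, write it as $\{x,y,y'\}\subset B(x)$. If $x$ is overruled, Claim 1 gives a bad triple $\{y_1,y,y'\}$ with a smaller sum. Otherwise $s(x)=a(x)$, so $y$ and $y'$ object to $x$ and cannot both be older. Claim 2 then gives a smaller sum. Both cases are contradictions.

(c) One direction follows from (a). For the other, (b) and Claim 2 show that any two objectors in $B(x)$ are both older than $x$.
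\end{proof}

\subsection{Counting restrictions}
Fix a finite chordal signed graph, a representation by subtrees, and a root $o_z\in\MT_z$ for every source $z$. The \emph{status} of a vertex records whether it is reachable and, if so, its sign. Lemma~\ref{lem:vote}(a),(c) have two consequences for a reachable $v\ne z$:
\begin{enumerate}[label=(S\arabic*)]
\item\label{s1} If $v$ is pure in $B(v)$, then $s(v)$ is the common opinion of $v$ in that bag.
\item\label{s2} In general, $s(v)$ is determined by $\ell(\ent(v),v)$ and the statuses of the vertices in
\[
P(v):=\{u\in B(v)\setminus\{v\}:\ell(u,v)\ne0\}.
\]
\end{enumerate}

\begin{lemma}\label{lem:support}
Fix a vertex $x$, a node $q\in\MT_x$ and a node $r$, and let $\Pi$ be the path from $r$ to $q$. Consider the sources $z$ for which $r$ lies on the path from $o_z$ to $q$. There is a set $Z_x$ of at most $6n+1$ vertices, each in a bag on $\Pi$, such that for these sources $h_z(x)$ is determined by
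\begin{itemize}
\item which vertices of $Z_x$ are reachable, and
\item the signs of the reachable vertices of $Z_x\cap B_r$.
\end{itemize}
\end{lemma}
\begin{proof}
If $v\notin B_r$ occurs in a bag on $\Pi$, then $v\ne z$, and the gate of $v$ is the first node of $\Pi$ at which it occurs. In particular, $B(v)$ does not depend on the source.

Call an edge $(r',r'')$ of $\Pi$, directed toward $q$, a \emph{switch} if some vertex is impure in $B_{r'}$ and pure in $B_{r''}$. If there is no switch, put $r':=q$ and $Z:=\{x\}$. Otherwise take the first switch and put $Z:=B_{r'}\cap B_{r''}$. In the latter case all other members of $Z$ have a nonzero opinion of the switching vertex, which is impure in $B_{r'}$. So $|Z|\le2n+1$.

The statuses on $Z$ determine $h_z(x)$. This is immediate if there is no switch. Otherwise, every path from $z$ to a vertex in a bag from $r''$ onward meets $Z$. So the reachable part of $Z$ determines reachability in those bags, and hence the entries of the vertices whose gates lie there. Now proceed along $\Pi$ from $r''$. In each bag, the signs of the new pure vertices are given by \ref{s1}. The sign of the new impure vertex, if there is one, is then given by \ref{s2}.

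It remains to determine the statuses on $Z$. Between $r$ and $r'$, a vertex that is impure stays impure for as long as it is present. So at most one vertex $y\in Z\setminus B_r$ is impure in its own gate bag. By \ref{s1}, the other vertices of $Z\setminus B_r$ have fixed signs whenever they are reachable. If there is no such $y$, take $Z_x:=Z$.

Otherwise $|P(y)|\le2n$. Every $v\in P(y)\setminus B_r$ is pure in $B(y)$, hence also in $B(v)$, so it too has a fixed sign when reachable. The reachable vertices of $B(y)$ form a final segment in the order of colors, and $\ent(y)$ is the first of them. Thus $\ell(\ent(y),y)$ is determined by the reachability of the members of $P(y)$ and of their immediate predecessors in $B(y)$. Let $Z_x$ consist of $Z$, $P(y)$ and these predecessors, and apply \ref{s2} to $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Given $x_1,\dots,x_m$, choose nodes $q_j\in\MT_{x_j}$, and let $\MT'$ be the smallest subtree containing them. Let $R$ consist of the $q_j$ and the nodes of degree at least three in $\MT'$. Then $|R|\le2m$.

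For a source $z$, consider the node of $\MT'$ nearest to $o_z$. If it lies in $R$, call it both $r_1$ and $r_2$. Otherwise it lies on a segment between two consecutive nodes $r_1,r_2$ of $R$. In either case, the path from $o_z$ to $q_j$ passes through whichever of $r_1,r_2$ is nearer to $q_j$. Assign $j$ to that node. There are at most $4m^2$ pairs $(r_1,r_2)$, and we count restrictions for the sources with a given pair.

Fix $r\in\{r_1,r_2\}$. Let $Z$ be the union of the sets $Z_{x_j}$ of Lemma~\ref{lem:support}, over all $j$ assigned to $r$. Then $|Z|+1\le8nm$.

Every path from $z$ to $Z$ meets $B_r$. If no vertex of $B_r$ is reachable, then no vertex of $Z$ is. Otherwise a vertex of $Z$ is reachable from $z$ exactly when it is reachable from $w$, the reachable vertex of least color in $B_r$. Since $B_r$ is a clique, the resulting subsets of $Z$ are nested as $w$ varies. So there are at most $8nm$ possibilities for the reachable part of $Z$.

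Next consider the reachable pure vertices of $B_r$ whose sign differs from the common opinion of them. They form a bad clique, so there are at most two. There is also at most one impure vertex. Given reachability, there are thus at most $2(8nm)^2$ possibilities for the signs on $Z\cap B_r$. This bound holds trivially if $|B_r|\le1$.

By Lemma~\ref{lem:support}, the total number of restrictions is at most $4m^2\big(2(8nm)^3\big)^2=2^{22}m^8n^6$.
\end{proof}

\subsection{Locality}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Passing to an induced subgraph containing $z$ can only shrink the reachable set and increase times. So if $x$ is not reachable, take $W=\{z,x\}$.

For each reachable $v\neq z$, fix an increasing path from $z$ whose last two vertices are $\ent(v)$ and $v$. It has at most $N+1$ vertices, and any induced subgraph containing it preserves $\ent(v)$ and $t(v)$. For $z$ itself use the trivial path.

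Any two older neighbors $y,y'$ of $v$ are adjacent. Indeed, the paths of $v,y,y'$ together have at most $3(N+1)$ vertices, so they induce a chordal graph, and Lemma~\ref{lem:vote}(a) applies there. Hence $v$ has at most $N$ older neighbors.

Let $W_0$ be the smallest set that contains $x$ and is closed under taking older neighbors. Times lie in $\{-1,\dots,N-1\}$, so $|W_0|\le1+N+\dots+N^N\le(N+1)^N$. Let $W$ be the union of the paths of the members of $W_0$. In any induced subgraph containing $W$, each member of $W_0$ keeps its entry, its time and its set of older neighbors. By induction on time, it keeps its sign.
\end{proof}

\section{Proofs for Section~\ref{sec:graph}: constructing the graphs}
\subsection{Groups without short cycles of cosets}
The induction in this subsection is Otto's \cite{Ott12,Ott20}. We give it in full because we also need to know which subgroups it leaves unchanged.

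Let $E$ be a finite set. An \emph{$E$-set} is a finite set on which each $e\in E$ acts, on the right, as a permutation of order at most two. An \emph{$E$-group} is a finite group with a generating family indexed by $E$, each member of order at most two. For $D\subset E$, write $G[D]$ for the subgroup generated by $D$, and call an orbit under words over $D$ a \emph{$D$-orbit}. We say that $G$ \emph{acts on} an $E$-set if every word that is trivial in $G$ acts trivially. We say that $G$ \emph{covers} $G'$ if there is a homomorphism $G\to G'$ preserving the generators.

\begin{definition}[Chain]
A \emph{chain} over $G$ with index sets $D_1,\dots,D_r\subset E$ is an $E$-set $Y_1\cup\dots\cup Y_r$ such that:
\begin{itemize}
\item $Y_j$ is a $D_j$-orbit, isomorphic as a $D_j$-set to $G[D_j]$ under right multiplication;
\item $Y_j\cap Y_{j+1}$ is a single $(D_j\cap D_{j+1})$-orbit, and $Y_j\cap Y_{j'}=\emptyset$ if $|j-j'|\ge2$;
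\item each $e\in E$ fixes all points outside $\bigcup_{j:e\in D_j}Y_j$.
\end{itemize}
Its \emph{length} is $r$ and its \emph{rank} is $\max_j|D_j|$. The group $G$ is \emph{$k$-closed} if it acts on all its chains of length at most $k$.
\end{definition}

\begin{lemma}\label{lem:acyclic}
(a) If $G$ acts on its chains of length two and rank at most $s$, then $G[D]\cap G[D']=G[D\cap D']$ whenever $|D|,|D'|\le s$.

(b) Let $G$ be $k$-closed and $3\le r\le k$. For $j\in\mathbb Z/r$, let $C_j$ be a left coset of $G[D_j]$, and suppose that $C_{j-1}\cap C_j\ne\emptyset$ for all $j$. Then some three consecutive cosets have a common element.
\end{lemma}
\begin{proof}
(a) Let $g\in G[D]\cap G[D']$. Glue a copy $Y_1$ of $G[D]$ to a copy $Y_2$ of $G[D']$ along $gG[D\cap D']$. The result is a chain. A $D$-word for $g$, followed by a $D'$-word for $g^{-1}$, takes $1\in Y_1$ to $1\in Y_2$. This word acts trivially, so the two points were identified. Hence $g\in G[D\cap D']$.

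(b) Choose $g_j\in C_{j-1}\cap C_j$. By (a), $C_{j-1}\cap C_j=g_jG[D_{j-1}\cap D_j]$. Take disjoint copies $Y_1,\dots,Y_r$ of the cosets, and glue $Y_{j-1}$ to $Y_j$ along $C_{j-1}\cap C_j$ for $2\le j\le r$. If no three consecutive cosets meet, the result is a chain. Concatenate $D_j$-words for $g_j^{-1}g_{j+1}$, for $j=1,\dots,r$. The concatenation is trivial in $G$, but it takes a point of $Y_1$ into the disjoint set $Y_r$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cover}
For $k\ge2$, every $E$-group $G_0$ is covered by a $k$-closed $E$-group $G$ such that $G[D]\to G_0[D]$ is an isomorphism whenever the $D$-group $G_0[D]$ is $k$-closed.
\end{lemma}
\begin{proof}
All chains in this proof have length at most $k$. We construct successive covers $G_s$ such that $G_s$ acts on its chains of rank at most $s$. This holds trivially for $s=0$. Given $G_{s-1}$, take the disjoint union of $G_{s-1}$ itself and one copy of each of the finitely many chains over $G_{s-1}$ of rank at most $s$. Let $G_s$ be the permutation group that $E$ generates on this set. It covers $G_{s-1}$.

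Let $Y$ be one of these chains, and let $D\subset E$. We claim that every $D$-orbit of $Y$ is a chain over $G_{s-1}[D]$ whose index sets are among the $D_j\cap D$. Call a $(D_j\cap D)$-orbit in $Y_j$ a \emph{piece} of $Y_j$. For $F,F'\subset D_j$ we have
\[
G_{s-1}[F]\cap G_{s-1}[F']=G_{s-1}[F\cap F'].
\]
This is trivial if $F$ or $F'$ equals $D_j$, and otherwise follows from Lemma~\ref{lem:acyclic}(a) in rank $s-1$. So a piece of $Y_j$ meets $Y_{j+1}$ either not at all or in a single $(D_j\cap D_{j+1}\cap D)$-orbit. Such an orbit lies in a single piece of $Y_{j+1}$. The same holds with $j-1$ in place of $j+1$. The pieces therefore link up into paths along which $j$ increases. A generator in $D$ moves points only within pieces, so the $D$-orbits are the unions along these paths. This proves the claim.

The map $G_s[D]\to G_{s-1}[D]$ is an isomorphism provided that $G_{s-1}[D]$ acts on all these $D$-orbits. This holds in two cases.
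\begin{itemize}
\item If $G_{s-1}[D]$ is $k$-closed, it holds by the claim.
\item If $|D|\le s$, then an orbit either contains a piece with index set $D$, and so equals that piece, or is a chain of rank at most $s-1$. In both situations $G_{s-1}[D]$ acts on it.
\end{itemize}
By the second case, $G_s$ and $G_{s-1}$ have the same chains of rank at most $s$, and $G_s$ acts on them by construction. This completes the induction. Take $G:=G_{|E|}$. The first case gives the statement about subgroups.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}
Let $\Omega$ be the set of patterns. A \emph{task} is a tuple $\tau=(\omega,\omega',U_1,U_2)$, where $\omega\ne\omega'$ agree on $U_1$ and agree on $U_2$. There are finitely many tasks. Let $L$ be a large integer. For each task introduce new disjoint sets $E_{\tau,1},E_{\tau,2}$ of $L$ generators each, and say that the members of $E_{\tau,l}$ have \emph{domain} $U_l$. Put $E_\tau:=E_{\tau,1}\cup E_{\tau,2}$ and $E:=\bigcup_\tau E_\tau$.

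\paragraph{Random signs}
By Lemma~\ref{lem:cover} there is a $k$-closed $E_\tau$-group $A=A_\tau$ covering $(\mathbb Z/2)^{E_\tau}$. In particular, $|A[E_{\tau,l}]|\ge2^L$. We claim that some $\chi_\tau:A\to\{\pm1\}$ satisfies
\begin{equation}\label{eq:chi}
\big|\E_{a\in A}[\chi_\tau(a)u_1(a)u_2(a)]\big|\le\varepsilon/2
\end{equation}
whenever each $u_l:A\to[-1,1]$ is constant on left cosets of $A[E_{\tau,l}]$. By bilinearity it suffices to treat $\{\pm1\}$-valued $u_1,u_2$, and there are at most $2^{2|A|/2^L}$ such pairs. For uniformly random $\chi_\tau$, Hoeffding's inequality shows that each pair violates \eqref{eq:chi} with probability at most $2e^{-\varepsilon^2|A|/8}$. As $|A|\ge2^L$, a union bound proves the claim once $2^L\ge24/\varepsilon^2$.

\paragraph{The group}
Make $Y:=\Omega\times\prod_\tau A_\tau$ an $E$-set as follows. A generator $e\in E_\tau$ replaces the coordinate $a_\tau$ by $a_\tau e$. If this changes the value of $\chi_\tau$, it also applies to the $\Omega$-coordinate the transposition of the two patterns of $\tau$. This is an involution, and it preserves the pattern on the domain of $e$.

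A word over $E_\tau$ with value $a\in A_\tau$ applies the transposition exactly when $\chi_\tau(a_\tau a)\ne\chi_\tau(a_\tau)$. So the group $G_0$ that $E$ generates on $Y$ satisfies $G_0[E_\tau]\cong A_\tau$. Lemma~\ref{lem:cover} now gives a $k$-closed cover $G$ of $G_0$ with $G[E_\tau]\cong A_\tau$ for every $\tau$.

\paragraph{The graph}
The group $G$ acts freely on $Y\times G$ by the diagonal action. Call the elements of $Y\times G$ \emph{chambers}. Each chamber has a pattern, namely its $\Omega$-coordinate.

Let $E^i$ be the set of generators whose domain contains $i$. The vertices of color $i$ are the $E^i$-orbits of chambers, tagged with $i$. Two vertices of different colors are adjacent if their orbits meet. A chamber $\xi$ thus determines a clique $(v_0(\xi),\dots,v_N(\xi))$. Set $\ell(v_j(\xi),v_i(\xi)):=\omega(j,i)$, where $\omega$ is the pattern of $\xi$. Each $G$-orbit of chambers can be identified with $G$, and the vertices in it then become left cosets. We check three properties.
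\begin{itemize}
\item \emph{Opinions are well defined.} By Lemma~\ref{lem:acyclic}(a), two chambers sharing their vertices of colors $i$ and $j$ differ by a word over $E^i\cap E^j$. Such a word preserves $\omega(j,i)$.
\item \emph{Every clique lies in the clique of a chamber.} Let $C_1,\dots,C_r$ be pairwise intersecting left cosets of subgroups of the form $G[D]$. By Lemma~\ref{lem:acyclic}(a), and part (b) for three cosets, the sets $C_j\cap C_r$ with $j<r$ are again pairwise intersecting cosets of this kind. By induction they have a common element. It follows that Definition~\ref{def:signed} holds.
\item \emph{There is no hole of length at most $k$.} By Lemma~\ref{lem:acyclic}(b), three consecutive vertices of such a hole would share a chamber. They would then form a triangle.
\end{itemize}

\paragraph{The distributions}
Let $\mu_\omega$ be the law of the clique of a uniform chamber with pattern $\omega$. Inequality \eqref{eq:disc} is trivial if $\omega=\omega'$, so fix a task $\tau=(\omega,\omega',U_1,U_2)$. Let $\Xi$ be the set of chambers with pattern $\omega$ or $\omega'$. Define $\phi:\Xi\to\{\pm1\}$ to be $1$ on the former and $-1$ on the latter. The two kinds are equally numerous, so the left side of \eqref{eq:disc} equals $2|\E_{\Xi}[\phi f_1f_2]|$.

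The set $\Xi$ is a union of $E_\tau$-orbits. Because $G[E_\tau]\cong A_\tau$, the coordinate $a_\tau$ maps each orbit bijectively and equivariantly onto $A_\tau$. On a given orbit, $\phi$ equals $\chi_\tau(a_\tau)$ up to a constant sign. Moreover, $f_l(v_{U_l})$ is invariant under $E_{\tau,l}$. By \eqref{eq:chi}, the average of $\phi f_1f_2$ over each orbit is at most $\varepsilon/2$ in absolute value. This proves \eqref{eq:disc}.\qed

\section{Upper bounds and nonparametric classes}
\subsection{Averaging}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\MH^*$ be the dual class, consisting of the functions $h\mapsto h(x)$ on $\MH$. Assouad's argument \cite{Ass83} gives
\begin{equation}\label{eq:dual}
\fat_\gamma(\MH^*)<\lceil4/\gamma\rceil\,2^{\fat_{\gamma/2}(\MH)+1}.
\end{equation}
Indeed, suppose $\MH^*$ $\gamma$-shatters $\lceil4/\gamma\rceil2^r$ hypotheses. Some $2^r$ of them have witnesses in one interval of length $\gamma/2$. These are $(\gamma/2)$-shattered, with the midpoint as a common witness. Index them by $\epsilon\in\{\pm1\}^r$, and for each $j$ choose a point realizing the signs $\epsilon\mapsto\epsilon_j$. These $r$ points are $(\gamma/2)$-shattered by $\MH$, which proves \eqref{eq:dual}.

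Let $k$ be the sample size in Proposition~\ref{prop:uc} for $\MH^*$, with accuracy $\eta$ and failure probability $\beta/2$. Draw $k$ independent blocks of examples. Give each block the size in Proposition~\ref{prop:uc} for $\MH$, with accuracy $\alpha/3$ and failure probability $\beta/(2k)$. On block $j$, let $h_j$ be the first member of $\MH$ whose empirical error is within $\alpha/3$ of the infimum. Output $g:=\frac1k\sum_jh_j$, and put $\sigma_Q:=\E h_1$.

With probability at least $1-\beta/2$, every $h_j$ has excess error at most $\alpha$, and so does $g$ by convexity. The $h_j$ are i.i.d. Applying Proposition~\ref{prop:uc} to $\MH^*$ and the examples $(h_j,-1)$ gives $\|g-\sigma_Q\|_\infty\le\eta$ with probability at least $1-\beta/2$. The sample bound follows from \eqref{eq:dual}.
\end{proof}

\subsection{A martingale regularizer}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
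By Proposition~\ref{prop:seq} with $\gamma=\eta/8$, some $T$ of the stated size satisfies $\mathfrak R_T\le\eta T/4$. Let $\mathcal K$ be the countable set of rational convex combinations of members of $\MH$. Define functions on $\mathcal K$ by $\Psi_0:=0$ and
\[
\Psi_{j+1}(f):=\sup\Big\{\tfrac12\big(\Psi_j(f_+)+\Psi_j(f_-)+\|f_+-f_-\|_\infty\big)\;:\;f_\pm\in\mathcal K,\ f=\tfrac12(f_++f_-)\Big\}.
\]
Taking $f_\pm=f$ shows that $0\le\Psi_j\le\Psi_{j+1}$.

Unfolding the recursion, $\Psi_T(f)$ is the supremum of $\E\sum_{j\le T}\|u_j\|_\infty$ over martingales $f_j=f_{j-1}+\epsilon_ju_j$ in $\mathcal K$ with $f_0=f$. Here $u_j$ depends on $\epsilon_1,\dots,\epsilon_{j-1}$. Choose $x_j$ so that $|u_j(x_j)|$ is arbitrarily close to $\|u_j\|_\infty$. Exchanging the two continuations where necessary, we may assume that $u_j(x_j)\ge0$. Then
\[
\E\sum_ju_j(x_j)=\E\sum_j\epsilon_jf_T(x_j)\le\mathfrak R_T .
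\]
Hence $\Psi_T\le\eta T/4$. Put $\Psi:=\frac1T\sum_{j=0}^{T-1}\Psi_j$. Averaging the recursion over $j$ gives, for all $f,f'\in\mathcal K$,
\begin{equation}\label{eq:concave}
\Psi\big(\tfrac12(f+f')\big)\ge\tfrac12\big(\Psi(f)+\Psi(f')\big)+\tfrac12\|f-f'\|_\infty-\tfrac\eta4 .
\end{equation}

Set $\lambda:=2\alpha/(\eta T)$ and $\gamma:=\alpha/(6T)$, so that $0\le\lambda\Psi\le\alpha/2$. The learner outputs the first $g\in\mathcal K$ that minimizes $\err_S-\lambda\Psi$ to within $\gamma$. Let $\sigma_Q\in\mathcal K$ minimize $F:=\err_Q-\lambda\Psi$ to within $\gamma$.

With the stated sample size, Proposition~\ref{prop:uc} gives $F(g)\le\inf F+3\gamma$ with probability at least $1-\beta$. On this event, $g$ has excess error at most $\alpha/2+3\gamma\le\alpha$. By \eqref{eq:concave} and convexity of the loss,
\[
\inf F\le F\big(\tfrac12(g+\sigma_Q)\big)\le\inf F+2\gamma-\lambda\big(\tfrac12\|g-\sigma_Q\|_\infty-\tfrac\eta4\big).
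\]
Therefore $\|g-\sigma_Q\|_\infty\le\eta/2+4\gamma/\lambda<\eta$.
\end{proof}

\subsection{Polynomial growth}
\begin{proof}[Proof of Corollary~\ref{cor:np}]
The upper bounds follow from Theorem~\ref{thm:upper} and $\fat_\gamma\le\sfat_\gamma$.

For the lower bound, let $n_j:=2^{\lceil2^{jp}\rceil}$ for $j\ge1$, so that $\MH_{n_j}$ has VC dimension $d_j=O(2^{jp})$. Place the classes $2^{-j}\MH_{n_j}$ on disjoint domains, extend each function by zero, and let $\MH$ be their union.

A $\gamma$-shattered set can meet the $j$th domain only if $2^{1-j}\ge\gamma$. It meets that domain in at most $d_j+1$ points, because all but at most one of the sign vectors on those points must be realized by $\MH_{n_j}$. Summing over $j$ gives $\fat_\gamma(\MH)=O(\gamma^{-p})$.

Given small $\eta$, choose $j$ with $3\eta\le2^{-j}<6\eta$. Run an $(\eta,\eta)$-weakly stable learner for $\MH$ on examples from the $j$th domain, with labels scaled by $2^{-j}$. Clip its outputs to $[-2^{-j},2^{-j}]$ and multiply them by $2^j$. Clipping increases neither errors nor distances. On realizable distributions, the result is therefore a $(1/3,1/3)$-weakly stable learner for $\MH_{n_j}$, with the same $M$ and $\rho$. By the proof of Corollary~\ref{cor:vc}, it uses more than $n_j=\exp(\Omega(\eta^{-p}))$ samples.
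\end{proof}

\end{document}
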